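\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathcal H}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cv}{\mathrm{CV}_{loo}}
\newcommand{\cvon}{\mathrm{CV}_{on}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]

\title{Online Stability of Stochastic Gradient Descent\\ without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Poggio, Voinea and Rosasco proposed $\cvon$ stability as an online
counterpart of leave-one-out stability, and showed that stochastic gradient
descent (SGD) has this property, with a rate proportional to the step size.
Their argument rests on the almost sure convergence of the iterates, and
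hence on martingale theory. This note gives a short proof in which the only
probabilistic limit theorem is that a nonnegative series with finite
expectation converges almost surely. The proof handles projections directly
and identifies the sharp constant. Convergence of SGD, and with it their
converse theorem, follows in a few more lines.
\end{abstract}

\tableofcontents

\section{Learning, Stability and Convergence}

We first fix the notation and describe the earlier arguments.

\subsection{The Setting}

The data $z_0,z_1,\dots$ are drawn independently from a probability measure
on a space $Z$, and $S_n=(z_0,\dots,z_{n-1})$. Hypotheses are vectors in
$\hh=\R^p$. The loss $V:\hh\times Z\to\R_+$ is measurable, and the risk
$I(f)=\E_zV(f,z)$ is finite for every $f$. As in the stability results of
\cite{PVR}, each $V(\cdot,z)$ is twice differentiable, and for some $M>0$
its Hessian satisfies
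\begin{equation}\label{hess}
0\preceq\nabla^2V(f,z)\preceq M\,\mathrm{Id}
\qquad\text{for all }f\in\hh,\ z\in Z.
\end{equation}
Let $K\subseteq\hh$ be nonempty, closed and convex, with nearest point
projection $\Pi_K$. Given deterministic step sizes $\gamma_n>0$, SGD starts
from $f_0=0$ and computes
\begin{equation}\label{sgd}
f_{n+1}=\Pi_K(f_n-\gamma_ng_n),\qquad g_n=\nabla V(f_n,z_n).
\end{equation}
The choice $K=\hh$ gives the algorithm without projections.

\subsection{Stability and Almost Sure Convergence}

For batch algorithms, stability under a change of one data point yields
generalization bounds \cite{BE}, and $\cv$ stability characterizes the
consistency of empirical risk minimization \cite{PRMN}. Poggio, Voinea and
Rosasco carried the latter notion over to online algorithms. Their main
result \cite[Theorem~2]{PVR} is the stability of SGD, and a partial
converse \cite[Theorem~3]{PVR} derives convergence from stability.

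The difficulty is to show that, along almost every trajectory, the
conditional second moment of $g_n$ eventually stays below a fixed constant.
In \cite{PVR} this comes from a quoted theorem on the convergence of $f_n$.
The shortest proof of that theorem known to us applies the
Robbins--Siegmund theorem \cite{RS} to the squared distance from the
minimizer, and then identifies the limit by compactness. The
Robbins--Siegmund theorem in turn is deduced from Doob's supermartingale
convergence theorem (see \cite[Section~4.2]{Weissmann}), whose usual proof
needs the upcrossing inequality.

A second line of work is closer to ours. It starts from a bound
$\sum_n\gamma_nx_n<\infty$ for some error $x_n\ge0$, and then excludes
oscillations of $x_n$. If $|x_{n+1}-x_n|=O(\gamma_n)$, a deterministic
lemma suffices \cite{AIS}, but this bound is unavailable for unbounded
gradients. Bottou \cite{Bottou} bounds the conditional increments of the
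squared gradient norm and invokes quasi-martingale convergence. Orabona
\cite{Orabona}, Li and Milzarek \cite{LM}, and Cortild, Cartis and
Peypouquet \cite[Theorem~2.13]{CCP} control the accumulated noise by
martingale convergence and then argue along each trajectory.

The observation behind this note is that no cancellation in the noise is
needed to exclude oscillations. For a suitable error $d_n$, the increments
of $\max(d_n-\epsilon,0)^2$ are \emph{absolutely} summable. This one
estimate, \eqref{var} below, takes the place of the martingale theorems and
of the compactness argument in the proof of stability. We are not aware of
an earlier use of it for this purpose. The other ingredients are standard.
In particular, bounding the noise through its size at the minimizer and
telescoping, as in the first step of Lemma~\ref{key}, is a familiar device
\cite{BM,SGD}.

\section{\texorpdfstring{}{}Online Stability and SGD}

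The quantity of interest is the expected decrease of the loss at the point
just used,
$$
\Delta_n=\E_{z_n}[V(f_n,z_n)-V(f_{n+1},z_n)\mid S_n].
$$

\begin{defn}[\cite{PVR}]
An online algorithm is $\cvon$ stable with rate $\beta_n\to0$ if
$0<\Delta_n\le\beta_n$ for all $n$ beyond some index $N$.
\end{defn}

Since $\Delta_n$ is random, this is understood almost surely, with $N$
depending on the trajectory. There is also a trivial case in which
$\Delta_n=0$: the iterate $f_n$ is exactly the minimizer of $I$, and
$f_{n+1}=f_n$ for almost every $z_n$. We then say that SGD has
\emph{halted}. Neither point is spelled out in \cite{PVR}, and
Appendix~\ref{remarks} shows that neither can be avoided.

\subsection{Assumptions and Elementary Facts}

The hypotheses of \cite[Theorem~2]{PVR} are \eqref{hess} and the following.
\begin{itemize}
\item[(A1)] Some $f_K\in K$ satisfies $\nabla I(f_K)=0$, and
  $\scal{f-f_K}{\nabla I(f)}>0$ whenever $f\ne f_K$.
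\item[(A2)] $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.
\item[(A3)] For some $D>0$ and all $f$,
  $\E_z\nor{\nabla V(f,z)}^2\le D(1+\nor{f-f_K}^2)$.
\end{itemize}

We use three textbook inequalities. For $f,f',y\in\hh$ and $w\in K$,
\begin{gather}
\scal{y-\Pi_Ky}{w-\Pi_Ky}\le0,\label{proj}\\
0\le V(f',z)-V(f,z)-\scal{\nabla V(f,z)}{f'-f}
   \le\tfrac M2\nor{f'-f}^2,\label{taylor}\\
\nor{\nabla V(f,z)-\nabla V(f',z)}^2
   \le M\scal{f-f'}{\nabla V(f,z)-\nabla V(f',z)}.\label{coco}
\end{gather}
The first characterizes $\Pi_K$ and implies that it is $1$-Lipschitz. The
second is Taylor's formula. For the third, write the difference of
gradients as $A(f-f')$, where $A$ is the mean Hessian on the segment, and
use $A^2\preceq MA$. In particular, $\nabla V(\cdot,z)$ is $M$-Lipschitz.

Since $V\ge0$, taking $f'=f-\nabla V(f,z)/M$ in \eqref{taylor} gives the
well-known bound $\nor{\nabla V(f,z)}^2\le2MV(f,z)$. Gradients are
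therefore square integrable, and averaging \eqref{taylor} shows that
$\nabla I(f)=\E_z\nabla V(f,z)$.

We measure the error of $f$ through its gradients. Put
$$
\sigma=\big(\E_z\nor{\nabla V(f_K,z)}^2\big)^{1/2},\qquad
d(f)=\big(\E_z\nor{\nabla V(f,z)-\nabla V(f_K,z)}^2\big)^{1/2},\qquad
d_n=d(f_n).
$$
Then
\begin{equation}\label{facts}
d\text{ is $M$-Lipschitz},\qquad
\E[\nor{g_n}^2\mid S_n]\le(\sigma+d_n)^2,\qquad
d(f)^2\le M\scal{f-f_K}{\nabla I(f)}.
\end{equation}
The first two statements follow from the triangle inequality in $L^2$. The
last is the average of \eqref{coco} with $f'=f_K$.

\subsection{Stability of SGD}

All the probability in the proof is contained in the next lemma.

\begin{lemma}\label{key}
Under (A1) and (A2), $d_n\to0$ almost surely.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $a_n=\E\nor{f_n-f_K}^2$. Square the inequality
$\nor{f_{n+1}-f_K}\le\nor{f_n-f_K-\gamma_ng_n}$ and take expectations. By
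\eqref{facts},
$$
a_{n+1}\le a_n-\frac{2\gamma_n}{M}\,\E d_n^2
            +2\gamma_n^2\big(\sigma^2+\E d_n^2\big).
$$
All terms are finite by induction, since $\E d_n^2\le M^2a_n$. Once
$\gamma_n\le1/(2M)$, we get
$\gamma_n\E d_n^2\le M(a_n-a_{n+1}+2\sigma^2\gamma_n^2)$, and telescoping
gives
\begin{equation}\label{sum}
\sum_n\gamma_n\,\E d_n^2<\infty.
\end{equation}

\emph{Step 2.} Fix $\epsilon>0$ and put $u_n=\max(d_n-\epsilon,0)$. For
$n\ge1$ we have $f_n\in K$, so
$|u_{n+1}-u_n|\le M\nor{f_{n+1}-f_n}\le M\gamma_n\nor{g_n}$. Hence
$$
|u_{n+1}^2-u_n^2|\le2M\gamma_nu_n\nor{g_n}+M^2\gamma_n^2\nor{g_n}^2.
$$
Now $\E[u_n\nor{g_n}\mid S_n]\le u_n(\sigma+d_n)\le(1+\sigma/\epsilon)d_n^2$,
because $u_n\le d_n$ and $u_n$ vanishes unless $d_n>\epsilon$. Thus
\begin{equation}\label{var}
\E|u_{n+1}^2-u_n^2|\le2M(1+\sigma/\epsilon)\,\gamma_n\E d_n^2
   +2M^2\gamma_n^2\big(\sigma^2+\E d_n^2\big).
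\end{equation}
By \eqref{sum}, \eqref{var} and (A2), the two series
$$
\sum_n|u_{n+1}^2-u_n^2|\qquad\text{and}\qquad\sum_n\gamma_nu_n^2
$$
have finite expectation, so both are almost surely finite. The first shows
that $u_n^2$ has a limit. The second shows that the limit is zero, as
$\sum_n\gamma_n=\infty$. So $\limsup_nd_n\le\epsilon$ almost surely, and it
remains to take $\epsilon=1,\frac12,\frac13,\dots$
\end{proof}

We can now prove \cite[Theorem~2]{PVR}.

\begin{theorem}\label{stab}
Assume (A1) and (A2), and let $C>\sigma^2$. Under (A3) one may take $C=2D$.
Almost surely there is an $N$ such that, for every $n>N$,
$$
0<\Delta_n\le C\gamma_n,
$$
except that $\Delta_n=0$ if SGD has halted.
\end{theorem}

\begin{proof}
At $f=f_K$, (A3) reads $\sigma^2\le D$, so $C=2D$ is allowed. Take $n\ge1$
with $\gamma_n<2/M$, and put $s=f_n-f_{n+1}$ and $y=f_n-\gamma_ng_n$.
Inequality \eqref{proj} with $w=f_n$ says that
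$\nor{s}^2\le\gamma_n\scal{g_n}{s}$, whence also
$\scal{g_n}{s}\le\gamma_n\nor{g_n}^2$. So \eqref{taylor} gives
\begin{equation}\label{step}
\Big(\frac1{\gamma_n}-\frac M2\Big)\nor{s}^2
\le V(f_n,z_n)-V(f_{n+1},z_n)\le\gamma_n\nor{g_n}^2.
\end{equation}
Averaging over $z_n$ yields $0\le\Delta_n\le\gamma_n(\sigma+d_n)^2$. By
Lemma~\ref{key}, the right side is eventually at most $C\gamma_n$.

If $\Delta_n=0$, then $s=0$ for almost every $z_n$, and \eqref{proj} with
$w=f_K$ gives $\scal{f_n-f_K}{g_n}\le0$. Averaging over $z_n$ and using
(A1), we find $f_n=f_K$, so SGD has halted.
\end{proof}

The partial converse \cite[Theorem~3]{PVR} states that, under \eqref{hess},
(A1) and (A2), stability with rate $C\gamma_n$ implies convergence. The
same lemma proves this, and the stability hypothesis is not needed.

\begin{theorem}\label{conv}
Under (A1) and (A2), $\nor{f_n-f_K}\to0$ almost surely.
\end{theorem}

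\begin{proof}
Fix $r>0$. By (A1), continuity of $\nabla I$ and compactness of the unit
sphere,
$$
c=\min_{\nor v=1}\scal{v}{\nabla I(f_K+rv)}>0.
$$
If $f=f_K+tv$ with $\nor v=1$ and $t\ge r$, then Jensen's inequality and
the convexity of $I$ give
$$
d(f)\ge\nor{\nabla I(f)}\ge\scal{v}{\nabla I(f_K+tv)}\ge c.
$$
By Lemma~\ref{key}, $d_n<c$ for all large $n$, and then $\nor{f_n-f_K}<r$.
\end{proof}

\appendix

\section{Remarks: the Statement and Its Assumptions}\label{remarks}

\begin{itemize}
\item The reading of \cite[Theorem~2]{PVR} adopted here is forced. Take
$K=\hh=\R$, $V(f,z)=\frac12(f-z)^2$, $\gamma_n=1/(n+1)$, and let $z$ be a
centered Gaussian with variance $\sigma^2\ge0$. All hypotheses hold, with
$f_K=0$, $M=1$ and $D=\max(1,\sigma^2)$. For $n\ge1$ the iterate $f_n$ is
the sample mean, and
$$
\Delta_n=\gamma_n(1-\gamma_n/2)(\sigma^2+f_n^2).
$$
If $\sigma>0$, each of these $f_n$ is unbounded, so for a fixed $C$ the
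index $N$ must be random. Since $\sigma$ is arbitrary, the constant called
universal in \cite{PVR} has to depend on the noise level. Our value $2D$
depends on nothing else. If $\sigma=0$, then $f_n=0$ and $\Delta_n=0$ for
all $n$, so the halted case does occur.

\item Suppose that $K=\hh$, or more generally that $f_K$ is interior to
$K$, as \cite[Lemma~1]{PVR} requires in order to remove the projections.
Then $\Pi_Ky=f_K$ only for $y=f_K$, so halting forces $\sigma=0$. For
$\sigma>0$, Theorem~\ref{stab} therefore holds without exception. Our
proofs also allow $f_K$ to lie on the boundary of $K$.

\item The threshold $\sigma^2$ is sharp in every problem with $K=\hh$.
There $s=\gamma_ng_n$, and $\E[\nor{g_n}^2\mid S_n]^{1/2}$ is within $d_n$
of $\sigma$. So \eqref{step} and Lemma~\ref{key} give
$\Delta_n/\gamma_n\to\sigma^2$ almost surely.

\item Lemma~\ref{key} and the bounds $0\le\Delta_n\le C\gamma_n$ use (A1)
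only through the existence of a point $f_K\in K$ with $\nabla I(f_K)=0$.
They remain valid when the minimizer is not unique.
\end{itemize}

\end{document}
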